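# A Short Derivation of Tuning Parameter Selection Probabilities in Penalized Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria are a common means of choosing one model from the solution path of a penalized regression. The chosen model, however, may be only one of several that had a substantial chance of selection. Hu, Laber, Barker, and Stefanski (2019) quantified this by finding the exact distribution of the selected tuning parameter given the path and the design. We give a shorter proof of their result. After exponentiation, the criterion for each model is a straight line in the full-model residual sum of squares, and the lowest line is selected. The distribution can then be read from the points at which the lines cross. The same representation gives their monotonicity lemma without its hypothesis on the residuals, as well as a formula that remains valid under ties.

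**Keywords:** Conditional distribution; Information criterion; Lasso; Solution path

## 1. Introduction

Penalized estimators such as the Lasso (Tibshirani 1996) and the adaptive Lasso (Zou 2006) produce a path of fitted models, from which one is often chosen by AIC (Akaike 1974) or BIC (Schwarz 1978). To assess the stability of this choice, Hu et al. (2019) derived the probability that each model is selected, conditional on the path and the design. This formula, their Proposition 1, is the main result on which their estimators and prediction sets rest. Their finite-sample theory is elementary, but it is developed through three auxiliary lemmas: one on equivalent conditioning variables, one on minimizers of a logarithmic objective, and one on pairwise comparisons of the criterion. We replace all three with a single representation of the criterion as a family of lines.

The ingredients have precedents. The orthogonal decomposition of the residual sum of squares is the starting point of Hu et al. (2019), whose proof is the only earlier one known to us; they also exponentiate in the course of their pairwise comparisons. Multiplicative forms of AIC and BIC are used in selective inference (Loftus and Taylor 2015; Rügamer and Greven 2018). Sorting linear inequalities into upper bounds, lower bounds, and side conditions is the device behind the polyhedral lemma (Lee et al. 2016). Lower envelopes of lines describe model selection as a penalty constant varies (Arlot and Massart 2009; Hocking and Vargovich 2020). Monotonicity of the residual along a path is classical in regularization theory (Tikhonov and Arsenin 1977). Our contribution is to treat the conditional problem as a lower envelope, with the residual sum of squares as the variable.

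Section 2 fixes notation. Section 3 constructs the lines and states the results. Section 4 gives an example with ties, and Section 5 concludes. The Appendix contains complete proofs, none of which relies on a result from the works cited above.

## 2. Penalized Linear Regression

Let $\mathbf Y\in\mathbb R^n$ be a response vector and $\mathbf X$ an $n\times p$ design matrix, fixed or random and of any rank. For $\lambda\ge0$, let

$$
\hat\beta(\lambda)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\left\{\tfrac12\|\mathbf Y-\mathbf X\beta\|^2+\lambda J(\beta)\right\}
$$

be a measurable choice of minimizer. The real-valued penalty $J$ need not be convex and may depend on the data, so the penalties $\sum_{j=2}^p f_j(\beta_j;\mathbb P_n)$ of Hu et al. (2019) are included. The solution path $\hat S$ is the map $\lambda\mapsto\hat\beta(\lambda)$. Its initial point $\hat\beta(0)$ is a least-squares estimator.

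Write $\hat\sigma^2_\lambda=n^{-1}\|\mathbf Y-\mathbf X\hat\beta(\lambda)\|^2$, and let $\widehat{df}_\lambda$ count the nonzero entries of $\hat\beta(\lambda)$. For a constant $w_n>0$, the generalized information criterion is

$$
\mathrm{GIC}_\lambda=\log\hat\sigma_\lambda^2+w_n\widehat{df}_\lambda ,
$$

with $\log 0=-\infty$. Let $\hat\lambda_{\mathrm{GIC}}$ be its minimizer over a candidate set $\Lambda\subseteq[0,\infty)$ determined by $(\hat S,\mathbf X)$. If there are several minimizers, we take the smallest. No model for $\mathbf Y$ is needed until Corollary 1.

## 3. The Conditional Distribution of $\hat\lambda_{\mathrm{GIC}}$

We first express the criterion through lines that are fixed by the conditioning. We then describe which line is lowest.

### 3.1 Conditioning on the Solution Path

Define

$$
T=n\hat\sigma_0^2,\qquad D_\lambda=\|\mathbf X\hat\beta(0)-\mathbf X\hat\beta(\lambda)\|^2,\qquad c_\lambda=\exp(w_n\widehat{df}_\lambda).
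$$

The least-squares residual is orthogonal to the columns of $\mathbf X$, so $n\hat\sigma^2_\lambda=T+D_\lambda$. Hence

$$
n\exp(\mathrm{GIC}_\lambda)=L_\lambda(T),\qquad\text{where } L_\lambda(t)=c_\lambda\,(t+D_\lambda). \tag{1}
$$

By their definitions, $c_\lambda$ and $D_\lambda$ are functions of $(\hat S,\mathbf X)$. Conditioning therefore fixes the lines $L_\lambda$. Larger models have steeper lines, and the criterion selects the line that is lowest at $T$.

### 3.2 Exact Distribution of $\hat\lambda_{\mathrm{GIC}}\mid(\hat S,\mathbf X)$

The first result is Lemma 1 of Hu et al. (2019), without their assumption that the residual sum of squares is nondecreasing in $\lambda$. It allows infinite $\Lambda$ and is not needed for Proposition 1.

**Lemma 1.** *For $t\ge0$, let $\lambda(t)$ be the smallest minimizer of $L_\lambda(t)$ over $\Lambda$, whenever it exists. The function $\lambda(\cdot)$ is determined by $(\hat S,\mathbf X)$, is nondecreasing, and satisfies $\hat\lambda_{\mathrm{GIC}}=\lambda(n\hat\sigma_0^2)$.*

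From now on, let $\Lambda=\{\hat\lambda_{(1)}<\dots<\hat\lambda_{(\hat m)}\}$, and let a subscript $(i)$ denote evaluation at $\hat\lambda_{(i)}$. For $k\le\hat m$, divide the indices $i\ne k$ into sets $\hat A_k$, $\hat B_k$, and $\hat C_k$ according to whether $\widehat{df}_{(i)}$ is less than, greater than, or equal to $\widehat{df}_{(k)}$. For $i\in\hat A_k\cup\hat B_k$, the lines $L_{(i)}$ and $L_{(k)}$ cross at

$$
\hat\ell_{i,k}=\frac{c_{(k)}D_{(k)}-c_{(i)}D_{(i)}}{c_{(i)}-c_{(k)}}
=\frac{D_{(k)}\exp\{w_n(\widehat{df}_{(k)}-\widehat{df}_{(i)})\}-D_{(i)}}{1-\exp\{w_n(\widehat{df}_{(k)}-\widehat{df}_{(i)})\}} .
$$

The last expression is the threshold defined by Hu et al. (2019). Set

$$
\hat a_k=\min_{i\in\hat A_k}\hat\ell_{i,k},\qquad \hat b_k=\max_{i\in\hat B_k}\hat\ell_{i,k},\qquad \hat I_k=\mathbb 1\{D_{(k)}<D_{(i)}\text{ for all }i\in\hat C_k\},
$$

where $\min\emptyset=+\infty$, $\max\emptyset=-\infty$, and $\hat I_k=1$ if $\hat C_k=\emptyset$. Their main result is as follows.

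**Proposition 1.** *Suppose that the minimizer of the criterion over $\Lambda$ is almost surely unique, and let $p_k=P(\hat b_k\le n\hat\sigma_0^2\le\hat a_k\mid\hat S,\mathbf X)$. Then, almost surely,*

$$
P(\hat\lambda_{\mathrm{GIC}}=\hat\lambda_{(k)}\mid\hat S,\mathbf X)=\min(p_k,\hat I_k),\qquad k=1,\dots,\hat m .
$$

*Remark 1.* Uniqueness is implicit in the original statement, where $\hat\lambda_{\mathrm{GIC}}$ is defined as the argmin with no rule for ties. Section 4 shows that without it the formula can fail under every tie-breaking rule.

Normal errors give the chi-square expression in Equation (2) of Hu et al. (2019).

**Corollary 1.** *Suppose that $\mathbf Y\mid\mathbf X\sim N(\mathbf X\beta_0,\sigma_0^2\mathbf I)$ with $\sigma_0^2>0$, that $r=\operatorname{rank}(\mathbf X)<n$, and that $\hat S$ is a function of $(\mathbf X,\mathbf X^\top\mathbf Y)$. Then*

$$
p_k=F_{\chi^2_{n-r}}(\hat a_k/\sigma_0^2)-F_{\chi^2_{n-r}}(\hat b_k/\sigma_0^2)
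$$

*if $\hat b_k\le\hat a_k$, and $p_k=0$ otherwise.*

### 3.3 Allowing for Ties

Cumulative probabilities have a form that needs neither uniqueness nor the indicators $\hat I_k$.

**Proposition 2.** *Whether or not ties occur, the smallest minimizer satisfies, almost surely,*

$$
P(\hat\lambda_{\mathrm{GIC}}\le\hat\lambda_{(k)}\mid\hat S,\mathbf X)
=P\Big(n\hat\sigma_0^2\le\max_{j\le k}\ \min_{i\in\hat A_j,\ i>k}\hat\ell_{i,j}\ \Big|\ \hat S,\mathbf X\Big).
$$

## 4. Illustrative Example

Take $n=4$ and let $\mathbf X$ have columns $(1,1,1,1)^\top$ and $(1,1,-1,-1)^\top$. Let the $Y_i$ be independent and uniform on $\{-1,1\}$. Use the Lasso penalty $J(\beta)=|\beta_2|$, with $\Lambda=\{0,2\}$ and $w_n=\log(3/2)$. Here $T=4-\|\mathbf X\hat\beta(0)\|^2$ is determined by the path.

With probability $1/16$ we observe $\mathbf Y=(1,1,1,-1)^\top$. Then $\hat\beta(0)=(1/2,1/2)^\top$, $\hat\beta(2)=(1/2,0)^\top$, and $T=2$. The two lines, $9t/4$ and $3(t+1)/2$, cross exactly at $T$. Thus $\min(p_k,\hat I_k)=1$ for both candidates, and these values cannot be selection probabilities under any tie-breaking rule. Proposition 2 correctly assigns all of the mass to the smaller candidate, $\lambda=0$.

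## 5. Conclusion

Exponentiating the criterion once, before any models are compared, reduces the exact theory of Hu et al. (2019) to the comparison of straight lines. Their thresholds are crossing points, and their three index sets collect the flatter, steeper, and parallel lines. The selection formula requires no change of conditioning variables and no restriction on how the penalty depends on the data. Their normal and bootstrap approximations concern the separate problem of estimating the distribution of $T$, which we have not revisited.

## Appendix: Proofs and Technical Details

*Proof of Lemma 1.* By (1), only monotonicity needs proof. Let $0\le\mu<\lambda$ and put $\Delta=J\{\hat\beta(\mu)\}-J\{\hat\beta(\lambda)\}$. Optimality of $\hat\beta(\mu)$ and of $\hat\beta(\lambda)$ gives

$$
2\mu\Delta\le D_\lambda-D_\mu\le2\lambda\Delta .
$$

Comparing the outer terms gives $\Delta\ge0$, and therefore

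$$
D_\mu\le D_\lambda . \tag{2}
$$

Now let $\lambda=\lambda(t)$, and let $\mu<\lambda$ be a candidate. Then $L_\lambda(t)<L_\mu(t)$, which by (2) forces $c_\lambda<c_\mu$. Since $L_\lambda$ is both lower at $t$ and flatter, it stays below $L_\mu$ at every $t'>t$. Hence $\lambda(t')\ge\lambda(t)$. $\square$

*Proof of Proposition 1.* Work on the event that the minimizer is unique. By (1), candidate $k$ is selected exactly when $L_{(i)}(T)-L_{(k)}(T)\ge0$ for all $i\neq k$. By uniqueness, any of these inequalities may be taken to be strict. Now

$$
L_{(i)}(T)-L_{(k)}(T)=
\begin{cases}
(c_{(i)}-c_{(k)})(T-\hat\ell_{i,k}), & i\in\hat A_k\cup\hat B_k,\\[2pt]
c_{(k)}(D_{(i)}-D_{(k)}), & i\in\hat C_k .
\end{cases}
\tag{3}
$$

Thus the flatter lines ($\hat A_k$) require $T\le\hat a_k$, the steeper lines ($\hat B_k$) require $T\ge\hat b_k$, and the parallel lines ($\hat C_k$, with strict inequality) require $\hat I_k=1$. That is,

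$$
\mathbb 1\{\hat\lambda_{\mathrm{GIC}}=\hat\lambda_{(k)}\}=\hat I_k\,\mathbb 1\{\hat b_k\le T\le\hat a_k\}.
$$

Since $\hat I_k\in\{0,1\}$ is a function of $(\hat S,\mathbf X)$, the conditional expectation is $\hat I_kp_k=\min(p_k,\hat I_k)$. $\square$

*Proof of Corollary 1.* Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$. Given $\mathbf X$, the vectors $(\mathbf I-\mathbf P)\mathbf Y$ and $\mathbf X^\top\mathbf Y$ are jointly normal and uncorrelated, hence independent. The first has mean zero and covariance $\sigma_0^2(\mathbf I-\mathbf P)$, and its squared norm is $T$. Therefore $T/\sigma_0^2$ is $\chi^2_{n-r}$ given $(\hat S,\mathbf X)$. $\square$

*Proof of Proposition 2.* The smallest minimizer has index at most $k$ exactly when some $j\le k$ satisfies $L_{(j)}(T)\le L_{(i)}(T)$ for all $i>k$. If $i\notin\hat A_j$, this inequality is automatic, because $c_{(j)}\le c_{(i)}$ and, by (2), $D_{(j)}\le D_{(i)}$. If $i\in\hat A_j$, it is equivalent to $T\le\hat\ell_{i,j}$ by the algebraic identity (3). The two events in the proposition therefore coincide. $\square$
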